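# A Short Proof of Robustness to Numerical Error for Probabilistic Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Probabilistic sensitivity analysis conditions a Gaussian prior on linear equations whose coefficients are known only approximately. The main theoretical result of Cockayne and Duncan bounds the resulting error of the posterior in the 2-Wasserstein metric. We give a short proof of this bound. A single draw from the prior is updated with both the exact and the approximate equations, and one linear identity expresses the difference between the updates. The triangle inequality then gives an estimate that has no remainder term and holds for perturbations of any size. Two factors in the original statement were miscopied from its proof. We restore them, and show by example that each correction is necessary.

## 1 Introduction

Gradient-based calibration of a differential equation model requires the repeated solution of linear *sensitivity equations*. To reduce this cost, Cockayne and Duncan [2020] place a Gaussian prior on their solution and condition it on finitely many linear consequences of the equations. The coefficients involve the solution of the underlying model, which comes from a numerical solver. Both the observation operator and the data are therefore inexact, and one needs to know how far this moves the posterior.

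Proposition 3.4 of that paper shows that the posterior moves, in the 2-Wasserstein metric, by at most an explicit multiple of the perturbation plus a quadratic remainder. The purpose of the present paper is to prove this result by elementary means.

### 1.1 Related Work

The only earlier proof known to us is the original one. It represents each posterior through a projection, and separates means from covariances using Gelbrich [1990]. The covariance term is identified with a Procrustes distance [Pigoli et al., 2014; Masarotto et al., 2018]. The mean and the projection are then each expanded in three terms, and a perturbation theorem for inverse operators controls the difference between the inverse Gram matrices.

General stability results for Bayesian inverse problems [Sprungk, 2019; Garbuno-Inigo et al., 2023] concern posteriors that have a density with respect to the prior. Noise-free conditioning does not produce such a density.

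Our argument combines two existing ideas. The first is *Matheron's rule* from geostatistics, which turns a prior sample into a posterior sample by an affine map. Wilson et al. [2020, 2021] use it to bound the Wasserstein error caused by approximating the *prior*, and theirs is the closest precedent for our coupling. Baptista et al. [2026] state the rule in Hilbert space. A coupling through a shared Gaussian draw also appears in Seo et al. [2026], for projections onto manifolds.

The second idea comes from the perturbation theory of pseudo-inverses. Our identity (S1) is a covariance-weighted form of the decomposition of Wedin [1973], applied to the minimum-norm solution of an underdetermined system; see also Demmel and Higham [1993]. We claim neither idea as new, and we prove what we need of both.

### 1.2 Contributions

- We prove the robustness result from the definition of the Wasserstein metric, one linear identity and the triangle inequality.
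- We obtain a stronger, non-asymptotic bound. It does not require the perturbation to be small, or the two data vectors to come from the same function.
- We correct two misprints in the original constants, and show that the inequality fails if either is retained.

### 1.3 Structure of the Paper

Section 2 recalls Gaussian conditioning and its use in sensitivity analysis. Section 3 states the results, Section 4 gives the two counterexamples, and Section 5 concludes. The proofs are in Section S1.

### 1.4 Notation

Let $\mathcal H$ be a real separable Hilbert space. The space $\mathbb R^d$ may carry any inner product, except in Corollary 3.3 and Section 4, where it is Euclidean. Vector norms and operator norms are both written $\|\cdot\|$. The adjoint of $A$ is $A^\dagger$, and its Hilbert–Schmidt norm is $\|A\|_{\mathsf{HS}}$.

For a random vector $Z$ put $\|Z\|_{L^2}=(\mathbb E\|Z\|^2)^{1/2}$. By definition, $W_2(\mu_1,\mu_2)$ is the infimum of $\|Z_1-Z_2\|_{L^2}$ over jointly distributed $Z_1\sim\mu_1$ and $Z_2\sim\mu_2$.

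We write CD for Cockayne and Duncan [2020]. All numbering, and all comments on misprints, refer to the arXiv version dated February 2021.

## 2 Background

This section fixes the two posteriors to be compared and explains how they arise.

### 2.1 Gaussian Conditioning

Let $\mu=\mathcal N(a,C)$ be a Gaussian measure on $\mathcal H$. In CD this space is a reproducing kernel Hilbert space (RKHS), but the reproducing property is not needed here. A draw $X\sim\mu$ satisfies
$$
\|X\|_{L^2}\le m:=\|a\|+\|C^{1/2}\|_{\mathsf{HS}},
$$
since $\mathbb E\|X-a\|^2=\operatorname{trace}(C)=\|C^{1/2}\|_{\mathsf{HS}}^2$.

Let $\mathcal I:\mathcal H\to\mathbb R^d$ be bounded and linear. As in CD, the Gram matrix $G=\mathcal IC\mathcal I^\dagger$ is assumed invertible. Put
$$
K=C\mathcal I^\dagger G^{-1},\qquad Q=\mathrm{Id}-K\mathcal I .
$$
The posterior given $\mathcal IX=f$ is $\bar\mu=\mathcal N(\bar a,\bar C)$, where
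$$
\bar a=a+K(f-\mathcal Ia)=Qa+Kf,\qquad \bar C=C-KGK^\dagger=QC. \tag{1}
$$
Multiplying out gives
$$
\mathcal IK=\mathrm{Id},\qquad QC\mathcal I^\dagger=0,\qquad\text{and hence}\qquad QCQ^\dagger=\bar C. \tag{2}
$$
By (1) and (2), both $C-\bar C$ and $\bar C$ are positive semidefinite, so $\|\bar C\|\le\|C\|$.

For a second pair $(\hat{\mathcal I},\hat f)$ with invertible Gram matrix, define $\hat G$, $\hat K$, $\hat Q$ and $\hat\mu=\mathcal N(\hat a,\hat C)$ in the same way from the same prior.

### 2.2 Probabilistic Sensitivity Analysis

Let $U(p)$ solve the model $F(U(p),p)=0$, and let $g(u,p)$ be a real quantity of interest. The forward and adjoint sensitivity equations are, respectively,
$$
\partial_uF\circ v(p)=-\partial_pF
\qquad\text{and}\qquad
v(p)\circ\partial_uF=\partial_ug ,
$$
with derivatives evaluated at $(U(p),p)$. In each case $v(p)$ and the right-hand side are linear maps, measured in operator norm.

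Write either equation as $A(p)v(p)=b(p)$, and let $\mathcal H$ be a space of candidates for $v$. Parameter values $p_j$ and bounded linear functionals $\ell_j$ define the information
$$
[\mathcal Iv]_j=\ell_jA(p_j)v(p_j),\qquad f_j=\ell_jb(p_j),\qquad j=1,\dots,d. \tag{3}
$$
Replacing $U$ by a numerical approximation $\hat U$ gives $\hat A$, $\hat b$, $\hat{\mathcal I}$ and $\hat f$.

## 3 Theoretical Analysis

For completeness we first record Proposition 3.3 of CD. It is a form of the classical power function bound [Wendland, 2004], and the main result does not depend on it.

**Proposition 3.1 (Local Error Bound).** *Let $\mathcal H_C$ be the RKHS of the prior, with norm $\|\cdot\|_{C^{-1}}$. Let $a,u^*\in\mathcal H_C$ and $f=\mathcal Iu^*$. If $\mathcal I$ and the linear functional $\mathcal L$ are bounded on $\mathcal H_C$, then*
$$
|\mathcal L\bar a-\mathcal Lu^*|\le(\mathcal L\bar C\mathcal L^\dagger)^{1/2}\,\|a-u^*\|_{C^{-1}} .
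$$

To state the main result, write
$$
\eta=\|\hat{\mathcal I}-\mathcal I\|,\qquad \delta=\|\hat f-f\|,\qquad \alpha=\|\mathcal IC\|+\|\hat{\mathcal I}C\|,
$$
and introduce the constants
$$
\begin{aligned}
C_{\mathcal I,1}&=\|C\|\Big[m\big(\|G^{-1}\mathcal I\|+\|\hat G^{-1}\hat{\mathcal I}\|\big)+\|G^{-1}f\|\Big],\\
C_{\mathcal I,2}&=\alpha\|G^{-1}\|^2\|C\|\Big(\|\hat{\mathcal I}\|\|f\|+\|\mathcal I\|\|\hat{\mathcal I}\|\,m\Big),\\
C_f&=\|C\|\,\|G^{-1}\hat{\mathcal I}\| .
\end{aligned}
$$

**Proposition 3.2 (Robustness to Numerical Error).** *In the setting of Section 2.1, put*
$$
c=\|C\|\,\|\hat G^{-1}\hat{\mathcal I}\|,\qquad \beta=\|\mathcal IC\|\,\|G^{-1}\|\big(\|f\|+\|\mathcal I\|m\big).
$$
*Then, for all $f,\hat f\in\mathbb R^d$,*
$$
W_2(\bar\mu,\hat\mu)\le C_{\mathcal I,1}\,\eta+c\,(\delta+\beta\eta). \tag{4}
$$
*Consequently, as $\eta\to0$ with $\mu$, $\mathcal I$ and $f$ fixed,*
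$$
W_2(\bar\mu,\hat\mu)\le(C_{\mathcal I,1}+C_{\mathcal I,2})\,\eta+C_f\,\delta+\mathcal O(\eta^2+\eta\delta). \tag{5}
$$
*If $f=\mathcal Iu^*$ and $\hat f=\hat{\mathcal I}u^*$ for a fixed $u^*\in\mathcal H$, the remainder is $\mathcal O(\eta^2)$.*

The last assertion is Proposition 3.4 of CD, with two corrections.

1. Their statement has $\|C\|_{\mathsf{HS}}^{1/2}$ where $m$ has $\|C^{1/2}\|_{\mathsf{HS}}$.
2. Their $C_{\mathcal I,2}$ has $\|G^{-1}f\|$ where ours has $\|\hat{\mathcal I}\|\|f\|$.

In both places the factor used here is the one derived in their proof, and the discrepancy arises when the estimates are collected in its final display. Section 4 shows that each printed factor makes the inequality false.

Corollary 3.5 of CD follows, with the same corrected constants.

**Corollary 3.3.** *Consider either equation in Section 2.2. Suppose that, at each $p_j$, replacing $U$ by $\hat U$ changes each of $\partial_uF$, $\partial_pF$ and $\partial_ug$ by at most $\epsilon$ in operator norm. Suppose also that $\|\ell_j\|\le M$ and $\|v(p_j)\|\le\|v\|$ for all $j$ and all $v\in\mathcal H$. Then, as $\epsilon\to0$,*
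$$
W_2(\bar\mu,\hat\mu)\le(C_{\mathcal I,1}+C_{\mathcal I,2}+C_f)\,M\epsilon\sqrt d+\mathcal O(\epsilon^2).
$$

The normalisation $\|v(p_j)\|\le\|v\|$ is implicit in the proof in CD. If it holds only up to a factor $\kappa\ge1$, replace $M$ by $\kappa M$. In the adjoint case CD print $W_2^2$ on the left. That version also follows, because $W_2\le1$ for small $\epsilon$.

### 3.1 Comparison with the Original Argument

Two things shorten the proof. First, the coupling treats means and covariances together. This removes the Gaussian formula for $W_2$, the Procrustes distance and the square roots of the posterior covariances.

Second, the inverse Gram matrices are never compared in proving (4). They would enter through the difference between two vectors of interpolation weights, and the relation $\hat QC\hat{\mathcal I}^\dagger=0$ eliminates that difference. This removes both three-term expansions and the quantitative perturbation theorem, together with its smallness condition. The remainder in (5) arises only from replacing $\hat G^{-1}$ by $G^{-1}$ in $c$ to match the original form.

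## 4 Examples

We now show that each correction is needed even when the other has been made. Both examples have $a=0$, $C=\mathrm{Id}$ and $\delta=0$. Only $\hat{\mathcal I}$ depends on the parameter $s$, and all limits are taken as $s\downarrow0$. It suffices to show that $\liminf W_2(\bar\mu,\hat\mu)/\eta$ exceeds the limit of the misprinted $C_{\mathcal I,1}+C_{\mathcal I,2}$.

**Example 4.1 (The Covariance Factor).** Take $\mathcal H=\mathbb R^d\times\mathbb R^d$, $u^*=0$, and
$$
\mathcal I(x,y)=x,\qquad \hat{\mathcal I}(x,y)=x-sy .
$$
Then $\eta=s$, $f=\hat f=0$, $G=\mathrm{Id}$ and $\alpha\to2$. Hence $C_{\mathcal I,1}+C_{\mathcal I,2}\to4m$, with or without the second correction.

The measure $\bar\mu$ is carried by $\{x=0\}$. The measure $\hat\mu$ is the law of $(sZ,Z)/\sqrt{1+s^2}$, where $Z$ is standard Gaussian in $\mathbb R^d$. Comparing first components under any coupling gives
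$$
W_2(\bar\mu,\hat\mu)/\eta\ge\sqrt{d/(1+s^2)}\to\sqrt d .
$$
The printed value of $m$ is $(2d)^{1/4}$, and $4(2d)^{1/4}<\sqrt d$ for $d>512$. The corrected value $m=\sqrt{2d}$ has the right order in $d$.

**Example 4.2 (The Data Factor).** Take $\mathcal H=\mathbb R^3$, $u^*=(0,1000,1000)$, and
$$
\mathcal Ix=(10x_1,\;20x_2),\qquad \hat{\mathcal I}x=\big(10x_1+10s(x_2-x_3),\;20x_2\big).
$$
Then $\eta=10\sqrt2\,s$, $f=\hat f=(0,20000)$ and $G=\operatorname{diag}(100,400)$. Thus $\|G^{-1}f\|=50$, $\|G^{-1}\mathcal I\|=0.1$, $\|\mathcal I\|=20$ and $\alpha\to40$. With the printed data factor,
$$
C_{\mathcal I,1}+C_{\mathcal I,2}\to(0.2m+50)+0.004\,(50+400m)<54
$$
for both $m=\sqrt3$ and $m=3^{1/4}$.

On the other hand, $\bar a=(0,1000,0)$ and $\hat{\mathcal I}\hat a=f$. So $h=\hat a-\bar a$ satisfies $h_1-sh_3=-1000s$. The inequalities of Jensen and Cauchy–Schwarz give
$$
\frac{W_2(\bar\mu,\hat\mu)}{\eta}\ge\frac{\|h\|}{\eta}\ge\frac{50\sqrt2}{\sqrt{1+s^2}}\to50\sqrt2>70 .
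$$

## 5 Conclusion

The robustness of probabilistic gradients to solver error follows from a linear identity applied to each draw from the prior. Because the identity holds draw by draw, the same proof gives (4) for every Wasserstein metric $W_q$ with $1\le q<\infty$, on replacing $m$ by $(\mathbb E\|X\|^q)^{1/q}$.

As in CD, the functionals $\ell_j$ and the points $p_j$ are held fixed. Within an optimiser they are chosen adaptively and so depend on the solver error. Bounding the accumulated effect of that dependence is a natural next step.

# Supplementary Material

## S1 Proofs

**Proof of Proposition 3.1.** Take adjoints in $\mathcal H_C$, where the prior covariance is represented by the identity. The algebraic relations (1) and (2) then give $\bar a-u^*=Q(a-u^*)$ and $\|\mathcal LQ\|^2=\mathcal LQQ^\dagger\mathcal L^\dagger=\mathcal L\bar C\mathcal L^\dagger$. Apply the functional $\mathcal LQ$ to $a-u^*$. $\square$

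**Proof of Proposition 3.2.** Draw $X\sim\mu$ and set
$$
\Lambda=G^{-1}(f-\mathcal IX),\qquad Y=X+C\mathcal I^\dagger\Lambda=QX+Kf .
$$
By (1) and (2), $\mathcal IY=f$ and $Y\sim\mathcal N(Qa+Kf,\,QCQ^\dagger)=\bar\mu$. Define $\hat\Lambda$ and $\hat Y\sim\hat\mu$ likewise from the same $X$.

With $E=\hat{\mathcal I}-\mathcal I$, subtraction gives
$$
\hat Y-Y=C\hat{\mathcal I}^\dagger(\hat\Lambda-\Lambda)+CE^\dagger\Lambda,
\qquad
\hat{\mathcal I}(\hat Y-Y)=\hat f-f-EY .
$$
Apply $\hat Q=\mathrm{Id}-\hat K\hat{\mathcal I}$ to the first equation and substitute the second. Since $\hat QC\hat{\mathcal I}^\dagger=0$ and $\hat QC=\hat C$, we obtain
$$
\hat Y-Y=\hat K(\hat f-f-EY)+\hat CE^\dagger\Lambda. \tag{S1}
$$

Now $\|\hat K\|\le c$ and $\|\hat C\|\le\|C\|$. From the definitions of $Y$ and $\Lambda$,
$$
\|Y\|_{L^2}\le m+\beta,\qquad \|\Lambda\|_{L^2}\le\|G^{-1}f\|+\|G^{-1}\mathcal I\|m .
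$$
Taking $L^2$ norms in (S1) therefore yields
$$
W_2(\bar\mu,\hat\mu)\le c\big(\delta+\eta(m+\beta)\big)+\eta\|C\|\big(\|G^{-1}f\|+\|G^{-1}\mathcal I\|m\big)
=C_{\mathcal I,1}\eta+c(\delta+\beta\eta),
$$
which is (4).

For (5), note that $\hat G=G+\mathcal O(\eta)$. Cramer's rule gives $\hat G^{-1}=G^{-1}+\mathcal O(\eta)$, so $c=C_f+\mathcal O(\eta)$. Also $C_f\beta\le C_{\mathcal I,2}$, because $C_f\le\|C\|\|G^{-1}\|\|\hat{\mathcal I}\|$ and $\|\mathcal IC\|\le\alpha$. Substituting these into (4) proves (5).

Finally, if $f=\mathcal Iu^*$ and $\hat f=\hat{\mathcal I}u^*$, then $\delta\le\eta\|u^*\|$ and the remainder is $\mathcal O(\eta^2)$. $\square$

**Proof of Corollary 3.3.** Operator norms are submultiplicative, so for either equation $\|\hat A(p_j)-A(p_j)\|\le\epsilon$. By hypothesis $\|\hat b(p_j)-b(p_j)\|\le\epsilon$. By (3), each coordinate of $\hat f-f$, and of $(\hat{\mathcal I}-\mathcal I)v$ for $\|v\|\le1$, is at most $M\epsilon$ in absolute value. Hence $\eta,\delta\le M\epsilon\sqrt d$. In particular $\hat G$ is invertible for small $\epsilon$, and (5) gives the result. $\square$
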